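# The Exact Price of Double Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When overlap is limited and both working models are slightly wrong, doubly robust estimators can be far less accurate than a simple outcome-model plug-in. Many methods, most recently constrained learning, aim to recover the plug-in's stability without giving up double robustness. We determine exactly how far this is possible. For every distribution of propensity scores, we find the optimal trade-off, over all estimators and with sharp constants, between sensitivity to a small outcome-model error and the bias that remains when the propensity model is correct. With a linear outcome model, no estimator as stable as the least-squares plug-in removes any of its worst-case bias. Every doubly robust estimator can amplify an $L_2$ outcome error by $\sqrt{\kappa-1}$, where $\kappa$ is the mean inverse propensity. The optimal compromises truncate the inverse propensities, even at infinite sample size. For black-box nuisance estimates with polynomially weak overlap, double robustness is incompatible with minimax optimality and strictly raises the nuisance accuracy needed for root-$n$ estimation. All constants are unchanged when the misspecification acts through a single index of proportionally many Gaussian covariates.

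## 1 Introduction

A doubly robust estimator of a treatment effect is consistent if either its outcome model or its propensity model is correct. In applications neither is exactly correct. Kang and Schafer [15] showed by simulation that mild errors in both can then make doubly robust estimators much worse than a least-squares plug-in. Robins et al. [19] asked whether some doubly robust estimator could nearly match the plug-in in that design, and many estimators have since been built with this aim [7, 21, 22, 24].

The C-Learner of Cai, Fonseca, Hou, and Namkoong [6] pursues the same goal by training the outcome model under the constraint that its first-order correction vanishes. In a high-dimensional linear model with known propensities, it keeps the plug-in's root-$n$ limit as overlap deteriorates. Its authors point out that their analysis gives no general ordering of debiasing methods and covers neither misspecified outcomes nor estimated propensities. These are the conditions under which the original instability arises.

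We show that the general comparison has an exact answer. We describe an estimator by two numbers. Its *amplification* is its largest asymptotic bias per unit of $L_2$ error in the outcome model, when the propensity model may also be wrong. Its *residual bias* is its largest asymptotic bias per unit of uniform error in the outcome model, when the propensity model is correct. Plug-ins have small amplification, and double robustness asks for zero residual bias. We compute the smallest residual bias that any estimator can have at each level of amplification.

For a linear outcome model, the endpoints of this frontier are determined by two constants that govern *variances* in [6]: the mean inverse propensity $\kappa$ and the second moment $\sigma_X^2$ of the regression weights. The plug-in has amplification $\sqrt{\sigma_X^2-1}$, and the best doubly robust estimator has amplification $\sqrt{\kappa-1}$ (Theorem 1). These agree only if the plug-in is already doubly robust. Between the endpoints, the optimal weights truncate the inverse propensity to a band around a linear function of the features. Truncation, usually regarded as a finite-sample heuristic, is thus exactly optimal.

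The conflict persists when both models are nearly correct (Theorem 2). Suppose two black-box estimates have $L_2$ errors $s$ and $\varepsilon$, and a fraction of order $t^\alpha$ of the propensities lies below $t$. The minimax bias has order $s\varepsilon^{\alpha/(\alpha+2)}$. The best doubly robust estimator has bias of order $s\varepsilon^{(\alpha-1)/(\alpha+1)}$ if $\alpha>1$, and unbounded worst-case bias if $\alpha\le1$. For $\alpha=2$ and equally accurate models, root-$n$ estimation requires nuisance errors of order $n^{-1/3}$, while doubly robust root-$n$ estimation requires $n^{-3/8}$ (Theorem 3).

**Related work.** Structure-agnostic lower bounds were introduced in [3]. Jin and Syrgkanis [14] proved that doubly robust learning is rate optimal under strict overlap. Theorems 2 and 3 show that this conclusion fails under polynomially weak overlap. Dorn [12] gives nuisance rates under which suitably thresholded estimators yield valid Wald intervals, and the sufficiency half of Theorem 3(a) is essentially his. Our lower bounds cover all estimators and show that double robustness requires more. Testa et al. [22] bound the error of a doubly robust estimator in terms of both the plug-in's error and that of inverse probability weighting. We determine what can be guaranteed from outcome accuracy alone. The effect of $\kappa=\infty$ on variance is classical [16], whereas our results concern bias.

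Truncated weights are known to balance bias against sampling variance when propensities are known [17, 20]. There the threshold vanishes as $n$ grows. Our estimators draw on calibration and stable weighting [9, 23, 25]. The duality between linear estimators and pairs of hypotheses goes back to Donoho [11]; see [2, 13] for treatment effects and [1, 4] for trade-offs between robustness and efficiency. Hiding heterogeneity in a fine partition is a device from [3, 14, 18], and the resulting bias has the form of an omitted-variable bias [8]. The single-index construction adapts the hidden-direction idea of [5, 10]. Our contribution is the exact frontier under joint misspecification and its consequences for double robustness.

## 2 Background

### 2.1 Missing Outcomes and Working Models

As in [6], we study one treatment arm. We observe $n$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$, $Y=AY(1)$, and $Y(1)\perp A\mid X$. Write
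$$\pi(x)=P(A=1\mid X=x)>0,\qquad \mu(x)=P[Y\mid X=x,A=1],\qquad \psi=P[\mu].$$
Here $P[\cdot]$ denotes expectation, $\widehat P[\cdot]$ the sample average, and $\|\cdot\|$ the $L_2(P)$ norm. The law of $X$ is fixed and has no atoms.

The analyst has a working propensity $p(x)\in(0,1)$, such as a fit from an independent fold or the limit of a parametric fit. We do not assume that $p$ is bounded away from zero, and we put $\kappa=P[1/p]\le\infty$. The analyst also has a working outcome class $\mathcal F$. The true propensity ranges over a set $\Pi$. We consider two settings.

**Linear setting.** The class $\mathcal F$ is the span of a finite feature vector $\phi(X)$ that includes an intercept. We assume $P|\phi|^4<\infty$ and $\Sigma=P[p\phi\phi^\top]\succ0$. The true propensity is arbitrary as long as it identifies the regression as well as $p$ does:
$$\Pi=\{\pi:P[\pi\phi\phi^\top]\succeq\Sigma\}.$$
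The direct plug-in averages least-squares predictions. When $\pi=p$, its limiting weights and their second moment are
$$\ell=\phi^\top\Sigma^{-1}P[\phi],\qquad \sigma_X^2=P[p\ell^2]=P[\phi]^\top\Sigma^{-1}P[\phi].$$
We have $1<\sigma_X^2\le\kappa$, with $\sigma_X^2=\kappa$ exactly when $1/p\in\mathcal F$. In that case least squares is itself doubly robust [19].

**Black-box setting.** The class $\mathcal F=\{\mu_0\}$ consists of one square-integrable fit, and the direct plug-in is $\widehat P[\mu_0]$. For a given $\varepsilon>0$,
$$\Pi=\{\pi:\|\pi-p\|\le\varepsilon\}.$$
Taking $\varepsilon=1$ leaves $\pi$ unrestricted.

### 2.2 Stability and Robustness

An estimator $T=(T_n)$ is any sequence of measurable functions of the data. It may refit either model, use every covariate, and depend on $p$, $\mathcal F$, $\Pi$, and the law of $X$.

For a class $\mathcal P$ of distributions, let $\operatorname{Bias}(T;\mathcal P)$ be the smallest $c\in[0,\infty]$ such that $|T_n-\psi|\le c+o_p(1)$ along every sequence in $\mathcal P$ for which $\|\mu\|$ and $\sup_x\operatorname{Var}(Y\mid X=x,A=1)$ stay bounded. Define
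$$\mathcal P(s)=\Big\{\pi\in\Pi,\ \min_{f\in\mathcal F}\|\mu-f\|\le s\Big\},\qquad 
\mathcal R(M)=\Big\{\pi=p,\ \min_{f\in\mathcal F}\|\mu-f\|_\infty\le M\Big\}.$$
The amplification and the residual bias of $T$ are
$$a(T)=\sup_{s>0}\frac{\operatorname{Bias}(T;\mathcal P(s))}{s},\qquad 
b(T)=\sup_{M>0}\frac{\operatorname{Bias}(T;\mathcal R(M))}{M}.$$

We call $T$ *doubly robust* if it is consistent at each fixed distribution with bounded conditional variance in $\mathcal P(0)$ or in some $\mathcal R(M)$. This is a weak requirement: it asks for no rate and for robustness at only one propensity. It holds whenever $a(T)<\infty$ and $b(T)=0$.

## 3 Constrained Weighting Framework

Correcting an outcome model with weights $w(X)$ leaves the bias $P[(\pi w-1)\delta]$, where $\delta$ is the model's error. Stability therefore depends on $\|\pi w-1\|$. This norm involves the unknown propensity, but Jensen's inequality bounds it by the observable quantity $\|Aw-1\|$. Our estimators stay as close as possible to inverse propensity weighting while constraining a bound of this kind to be at most $S$.

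**Linear setting.** Choose weights $W_i$, equal to zero when $A_i=0$, that solve the convex program
$$\min_W\ \widehat P\,\big|W-A/p\big|\quad\text{subject to}\quad \widehat P[W\phi]=\widehat P[\phi],\quad \widehat P[(W-1)^2]\le S^2,\quad \max_i|W_i|\le n^{1/4}. \tag{1}$$
Take the solution $\widehat W$ of least norm and report $\widehat P[\widehat WY]$, or zero if the program is infeasible.

This estimator is also a constrained plug-in. By the balance condition, every $f\in\mathcal F$ with $\widehat P[\widehat W(Y-f)]=0$ has $\widehat P[f]=\widehat P[\widehat WY]$. It is therefore the C-Learner with $\widehat W$ replacing the inverse propensity weights in its constraint.

**Black-box setting.** Let $w_\tau=1/\max(p,\tau)$. Knowing that $\|\pi-p\|\le\varepsilon$ permits a sharper observable bound on $\|\pi w_\tau-1\|^2$, namely
$$\Gamma(\tau,t)=P\big[(Aw_\tau-1)^2-\min(w_\tau,t)^2(A-p)^2\big]+t^2\varepsilon^2,\qquad 0\le t\le1/\tau.$$
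Let $\widehat\Gamma$ be its sample version. Let $\widehat\tau$ be the smallest $\tau\in[n^{-1/8},1]$ with $\min_t\widehat\Gamma(\tau,t)\le S^2+n^{-1/8}$, or $1$ if there is none. We report the truncated augmented inverse propensity weighted (AIPW) estimator
$$\widehat P[\mu_0]+\widehat P\big[Aw_{\widehat\tau}(Y-\mu_0)\big]. \tag{2}$$

## 4 Exact Trade-offs

### 4.1 Linear Outcome Models

Put $S_0=\sqrt{\sigma_X^2-1}$. For $S\ge S_0$, define
$$\rho(S)=\min\Big\{P|1-pw|:\ P[pw\phi]=P[\phi],\ \ P[pw^2]\le1+S^2\Big\}. \tag{3}$$

**Theorem 1 (Frontier for a linear model).** *In the linear setting, the following hold.*

*(a) Every estimator has $a(T)\ge S_0$. The direct plug-in has $a=S_0$ and $b=\rho(S_0)=P|1-p\ell|$.*

*(b) For every finite $S\ge S_0$,*
$$\min\{b(T):a(T)\le S\}=\rho(S).$$
*For $S>S_0$, estimator (1) attains the minimum. For $S_0<S<\sqrt{\kappa-1}$, the unique solution of (3) is*
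$$w=\operatorname{median}\{f-\lambda,\ 1/p,\ f+\lambda\}\quad\text{for some } f\in\mathcal F,\ \lambda>0.$$

*(c) Every doubly robust estimator has $a(T)\ge\sqrt{\kappa-1}$. If $\kappa<\infty$, this value is attained with $b(T)=0$.*

Taking $S=S_0$ shows that an estimator as stable as the plug-in retains all of the plug-in's worst-case bias. At the other end, the price of double robustness is the standard deviation of the inverse propensity weights. More data cannot reduce it, because it multiplies a bias. When overlap deteriorates with $\sigma_X$ bounded, as in [6], the ratio between the two endpoints diverges.

The theorem also lets us assess the estimators to which [6] reduces the C-Learner: the plug-in plus a multiple $\gamma\in[0,1]$ of the AIPW correction. When $\pi=p$, their limiting weights are $\ell+\gamma(1/p-\ell)$. In (3), these weights have objective $(1-\gamma)\rho(S_0)$ and second moment $\sigma_X^2+\gamma^2(\kappa-\sigma_X^2)$. If $\kappa=\infty$, no positive multiplier is feasible for any $S$. In contrast, $\rho(S)\to0$ as $S\to\infty$. Shrinking the whole correction can thus be arbitrarily worse than truncating it.

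### 4.2 Black-box Models

For $\tau\in(0,1]$, let $r(\tau)=P[(1-p/\tau)_+]$, and set $r(0)=0$. Let $\mathcal V$ be the set of functions $v$ with $0\le v\le p(1-p)$ and $P[v]\le\varepsilon^2$. Define
$$S_\varepsilon(\tau)^2=P[(1-pw_\tau)^2]+\max_{v\in\mathcal V}P[vw_\tau^2],\qquad 
D(\varepsilon)^2=\max_{v\in\mathcal V}P[v/p^2],$$
$$m(\varepsilon)^2=\max\big\{P[y]:\ 0\le y\le1,\ P[p^2y]\le\varepsilon^2\big\}.$$
Each maximum is attained by spending the budget $\varepsilon^2$ on the smallest propensities first.

**Theorem 2 (Frontier for black-box models).** *In the black-box setting, the following hold.*

*(a) For every $s>0$, $\ \min_T\operatorname{Bias}(T;\mathcal P(s))=s\,m(\varepsilon)$.*

*(b) For every finite $S\ge m(\varepsilon)$,*
$$\min\{b(T):a(T)\le S\}=r(\tau_S),\qquad \tau_S=\inf\{\tau\in(0,1]:S_\varepsilon(\tau)\le S\},$$
*and estimator (2) attains the minimum.*

*(c) For every $s>0$, every doubly robust estimator satisfies*
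$$\operatorname{Bias}(T;\mathcal P(s))\ge s\max\{m(\varepsilon),D(\varepsilon)\}.$$
*If $\kappa<\infty$, estimator (2) with $S=\max\{m(\varepsilon),D(\varepsilon)\}$ is doubly robust and attains equality. If $\kappa=\infty$, then $D(\varepsilon)=\infty$ for every $\varepsilon>0$.*

The lower bound in (c) holds for every larger outcome class that contains $\mu_0$. Retraining over trees or neural networks cannot avoid it.

Under strict overlap, both $m(\varepsilon)$ and $D(\varepsilon)$ are asymptotic to $\varepsilon/\operatorname{ess\,inf}p$ as $\varepsilon\to0$. Double robustness is then asymptotically free, in agreement with [14]. Table 1 shows how this changes under weak overlap.

| Estimator | Linear | Black-box | Black-box, $P(p\le t)\asymp t^\alpha$, $\varepsilon\to0$ |
|---|---|---|---|
| Most stable | $\sqrt{\sigma_X^2-1}$ | $m(\varepsilon)$ | $\asymp\varepsilon^{\alpha/(\alpha+2)}$ |
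| Direct plug-in | $\sqrt{\sigma_X^2-1}$ | $1$ | $1$ |
| Best doubly robust | $\sqrt{\kappa-1}$ | $\max\{m(\varepsilon),D(\varepsilon)\}$ | $\asymp\varepsilon^{(\alpha-1)/(\alpha+1)}$ if $\alpha>1$; $\infty$ if $\alpha\le1$ |

*Table 1: Amplification of outcome-model error.*

For example, let $p$ be uniform on $(0,1)$ and $\varepsilon=1$. Then $S_\varepsilon(\tau)^2=\log(1/\tau)+\tau-1/2$ and $r(\tau)=\tau/2$. Amplification $1$ permits residual bias about $0.15$. Amplification $1.6$ permits about $0.025$ and corresponds to the customary threshold $0.05$. Zero residual bias requires infinite amplification.

### 4.3 Root-$n$ Estimation and High-dimensional Covariates

The distributions that attain the exact constants have very small true propensities on part of the population. The separation in rates does not depend on this. In the black-box setting, let $\mathcal C(s,\varepsilon)$ contain the distributions with
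$$\|\mu-\mu_0\|\le s,\qquad\|\pi-p\|\le\varepsilon,\qquad |Y(1)-\mu_0|\le1,\qquad\pi\ge p/2 .$$
Outcome residuals are now bounded, and the true propensity is at least half the fitted one.

**Theorem 3 (Rates).** *Suppose $P(p\le t)\asymp t^\alpha$ on $(0,1]$, and let $0<s_n\le\varepsilon_n\to0$.*

*(a) For $\alpha>1$, some estimator is uniformly root-$n$ consistent on $\mathcal C(s_n,\varepsilon_n)$ if and only if $s_n\varepsilon_n^{\alpha/(\alpha+2)}=O(n^{-1/2})$.*

*(b) For $\alpha>1$, some estimator is uniformly root-$n$ consistent on both $\mathcal C(s_n,\varepsilon_n)$ and $\mathcal C(1,0)$ if and only if $s_n\varepsilon_n^{(\alpha-1)/(\alpha+1)}=O(n^{-1/2})$. One estimator achieves this without knowing $s_n$, $\varepsilon_n$, or $\alpha$.*

*(c) For $0<\alpha<1$ and small $s$, every doubly robust estimator has $\operatorname{Bias}(T;\mathcal C(s,s))\gtrsim s^{2\alpha/(\alpha+1)}$. The direct plug-in has bias at most $s$.*

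In fixed dimension, our lower bounds use nuisance functions that become rougher as $n$ grows. In the covariate model of [6], one unknown direction suffices.

**Proposition 4 (Single-index misspecification).** *Let $X=(X_0,X_n)$, where $X_0$ has a fixed law, $X_n\sim N(0,I_{d_n})$ is independent of $X_0$, and $\liminf d_n/n>0$. Suppose $p$, $\phi$, and $\mu_0$ depend only on $X_0$. Then Theorems 1–3 remain valid when $\pi$ and $\mu$ may depend on $X_n$ only through one common index $\beta^\top X_n$. Double robustness need only be required at distributions that do not involve $X_n$.*

### 4.4 Analytic Insights and Proof Sketch

Suppose the few treated units in a low-propensity region have large residuals. They may be representative of the region, in which case the outcome model is badly wrong there. Or they may form a small subgroup that is treated with high probability, in which case both models are wrong only on a small set. A doubly robust estimator must accept the first explanation, and a stable estimator must allow for the second.

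To make this exact, fix weights $w$ and a function $\theta$ with $p\le\theta\le1$. At each $x$, give a fraction $p/\theta$ of the units the propensity $\pi^\circ=\theta$ and the rest $\pi^\circ=0$. Give each unit the outcome-model error $\pi^\circ w-1$. If the subgroup cannot be located, the data look as though the propensity were $p$ and the error were $\theta w-1$. The two explanations have estimands that differ by
$$\Delta=P[(\theta-p)w]=\mathbb E\big[(\pi^\circ w-1)^2\big]+P\big[(1-pw)(\theta w-1)\big]. \tag{4}$$
The second equality follows by expanding both terms, using $\mathbb E[\pi^\circ\mid X]=p$ and $\mathbb E[(\pi^\circ)^2\mid X]=p\theta$.

Every estimator must divide an error of $\Delta$ between the two explanations. The two terms in (4) are the errors of the estimator with weights $w$. The first attains equality in the Cauchy–Schwarz inequality. The second attains equality in Hölder's inequality when $\theta w-1$, up to a fitted linear term, is extremal wherever $w\ne1/p$. Truncated weights have exactly this property, so no estimator can reduce one worst-case error without increasing the other.

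## 5 Discussion

Double robustness and the stability of a plug-in cannot in general be had together. The attainable compromises are described by a convex program, and constrained estimators reach all of them. The constraint that matters controls the dispersion of the weights, and its level $S$ is the factor by which the analyst allows an outcome-model error to be magnified.

Our results do not contradict the limit theorems in [6], where both models are correct and there is no asymptotic bias. They are worst-case statements and do not rank estimators in any particular simulation. They also depend on measuring outcome error in $L_2(P)$, the norm used in standard rate conditions. If that error is at most $M$ uniformly, the doubly robust estimator in Appendix D has limiting bias at most $2M$ for every propensity.

We have not determined the exact frontier for a refitted outcome model with a small propensity error, or for longitudinal treatments.

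## References

1. T. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. arXiv:2305.14265.
2. T. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 2021.
3. S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
4. P. Bickel. Parametric robustness: Small biases can be worthwhile. *Annals of Statistics*, 1984.
5. J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.
6. T. Cai, Y. Fonseca, K. Hou, and H. Namkoong. Constrained learning for causal inference. arXiv:2405.09493.
7. W. Cao, A. Tsiatis, and M. Davidian. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, 2009.
8. V. Chernozhukov, C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis. Long story short: Omitted variable bias in causal machine learning. arXiv:2112.13398.
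9. J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.
10. I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
11. D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
12. J. Dorn. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, version of September 2026.
13. D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.
14. J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*, 2025.
15. J. Kang and J. Schafer. Demystifying double robustness. *Statistical Science*, 2007.
16. S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 2010.
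17. C. Ma, B. Zhu, J. Jiao, and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 2022.
18. J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.
19. J. Robins, M. Sued, Q. Lei-Gomez, and A. Rotnitzky. Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*, 2007.
20. Y. Su, M. Dimakopoulou, A. Krishnamurthy, and M. Dudík. Doubly robust off-policy evaluation with shrinkage. *ICML*, 2020.
21. Z. Tan. Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, 2010.
22. L. Testa, F. Chiaromonte, and K. Roeder. Rescuing double robustness: Safe estimation under complete misspecification. arXiv:2509.22446.
23. L. van der Laan, Z. Lin, M. Carone, and A. Luedtke. Stabilized inverse probability weighting via isotonic calibration. arXiv:2411.06342.
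24. K. Vermeulen and S. Vansteelandt. Bias-reduced doubly robust estimation. *JASA*, 2015.
25. J. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 2015.

## A Hiding a Subgroup

A *latent model* consists of functions $q,\pi^+,\pi^-$ of $x$ with values in $[0,1]$, and functions $\mu^+,\mu^-\in L_2(P)$. Draw $U$ uniform on $[0,1]$, independently of $X$. Set $(\pi^\circ,\mu^\circ)=(\pi^+,\mu^+)$ if $U\le q(X)$, and $(\pi^\circ,\mu^\circ)=(\pi^-,\mu^-)$ otherwise. Draw $A\sim\operatorname{Bernoulli}(\pi^\circ)$ and put $Y(1)=\mu^\circ+\xi$, where $\xi$ is independent Gaussian noise with mean zero and any fixed variance, possibly zero.

We always require $\mathbb E[\pi^\circ\mid X]=p$. Let $\bar P$ be the law of $(X,A,Y)$ after $U$ is dropped. Its propensity is $p$ and its outcome regression is $\bar\mu=\mathbb E[\pi^\circ\mu^\circ\mid X]/p$. Put
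$$\Delta=P[\bar\mu]-\mathbb E[\mu^\circ].$$
The next two lemmas turn subgroup membership into a function of the observed covariates, so that ignorability holds in every distribution we use.

**Lemma A.1.** *Fix $n$, $\eta>0$, and finitely many integrable functions $g$. There is a random set $G$ of covariate values such that:*

*(i) $|P[g1_G]-P[gq]|\le\eta$ for every $g$ and every realization of $G$;*

*(ii) the law of $(X_i,1_G(X_i))_{i\le n}$, averaged over $G$, is within $\eta$ in total variation of the law of $(X_i,1\{U_i\le q(X_i)\})_{i\le n}$.*

*Proof.* Partition the covariate space into cells $C_1,\dots,C_k$ of probability $1/k$. Draw independent uniforms $U'_1,\dots,U'_k$ and let $G=\bigcup_j\{x\in C_j:U'_j\le q(x)\}$. When the $X_i$ fall in distinct cells, their memberships are independent Bernoulli$(q(X_i))$ variables. The total variation distance is therefore at most $n^2/k$.

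The variable $P[g1_G]$ has mean $P[gq]$ and variance at most $P|g|\cdot\max_jP[|g|1_{C_j}]$, which tends to zero as $k\to\infty$. Take $k$ large and condition $G$ on the event in (i). $\square$

**Lemma A.2.** *Let $f_0\in\mathcal F$ and $s>\|\mu^\circ-f_0\|$. In the black-box setting, suppose also that $\|\pi^\circ-p\|\le\varepsilon$. For every $n$, every $T_n$, and all $c_1,c_2\ge0$ with $c_1+c_2<\Delta$,*
$$\bar P\big(|T_n-\psi(\bar P)|>c_1\big)+\sup_Q\,Q\big(|T_n-\psi(Q)|>c_2\big)\ge1. \tag{5}$$
*The supremum is over distributions with $\pi\in\Pi$, $\|\mu-f_0\|\le s$, and noise $\xi$. Consequently,*
$$\Delta\le\operatorname{Bias}(T;\{\bar P\})+\operatorname{Bias}(T;\mathcal P(s)) \tag{6}$$
*whenever $\bar P$ has bounded conditional variance. In the black-box setting, if $\xi=0$, $|\mu^\circ-\mu_0|\le1$, and $\pi^\circ\ge p/2$, the supremum may be restricted to $\mathcal C(s,\varepsilon)$.*

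*Proof.* Let $(\pi_G,\mu_G)$ equal $(\pi^+,\mu^+)$ on $G$ and $(\pi^-,\mu^-)$ off $G$. Fix $\eta'\in(0,1)$. Let $Q_G$ have regression $\mu_G$ and propensity
$$(1-\eta')\pi_G+\eta'p\quad\text{(black-box)},\qquad (1-\eta')\pi_G+\eta'\quad\text{(linear)}.$$
Both are positive.

By Lemma A.1(i), the quantities $P[\mu_G]$, $\|\mu_G-f_0\|^2$, $\|\pi_G-p\|^2$, and $P[\pi_G\phi\phi^\top]$ can be made arbitrarily close to their values in the latent model. The black-box propensity error is then close to $(1-\eta')\|\pi^\circ-p\|<\varepsilon$. The linear design matrix is close to $\Sigma+\eta'P[(1-p)\phi\phi^\top]\succ\Sigma$. Hence, for small $\eta$, every $Q_G$ lies in the required class and $\psi(\bar P)-\psi(Q_G)>c_1+c_2$.

By Lemma A.1(ii), the law of the sample under $Q_G$, averaged over $G$, is within $\eta+n\eta'$ of its law under $\bar P$. On the event $|T_n-\psi(\bar P)|\le c_1$, we have $|T_n-\psi(Q_G)|>c_2$ for every $G$. The left side of (5) is thus at least $1-\eta-n\eta'$. Let $\eta\to0$ and then $\eta'\to0$.

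If (6) failed, we could choose $c_1$ and $c_2$ larger than the two biases with $c_1+c_2<\Delta$. Both terms in (5) would then tend to zero, a contradiction. $\square$

The construction in Section 4.4 is the latent model
$$q=p/\theta,\qquad \pi^+=\theta,\qquad\pi^-=0,\qquad \mu^\circ=f_0+\pi^\circ w-1. \tag{7}$$
It has $\bar\mu=f_0+\theta w-1$, its gap $\Delta$ is given by (4), and $\bar P$ has noise $\xi$.

## B Proof of Theorem 1

### B.1 The optimal weights

Work in the Hilbert space with norm $\|w\|_p^2=P[pw^2]$. Call $w$ *balanced* if $P[pw\phi]=P[\phi]$. The balanced functions form a closed affine subspace whose normal space is $\mathcal F$, and $\ell$ is its element of least norm. The functional $w\mapsto P|1-pw|$ is convex and 1-Lipschitz.

For $\lambda\ge0$, let $w^\lambda$ be the unique balanced minimizer of
$$\Phi_\lambda(w)=\tfrac12\|w\|_p^2+\lambda P|1-pw|.$$
Write $\rho_\lambda=P|1-pw^\lambda|$ and $S_\lambda^2=\|w^\lambda\|_p^2-1$. Then $w^0=\ell$ and $S_\lambda\ge S_0$. The subgradient condition gives
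$$w^\lambda=f+\lambda z,\qquad f\in\mathcal F,\quad |z|\le1,\quad z(1-pw^\lambda)=|1-pw^\lambda|. \tag{8}$$
Equivalently, $w^\lambda=\operatorname{median}\{f-\lambda,1/p,f+\lambda\}$. For $\lambda>0$, strict convexity of $\Phi_\lambda$ shows that $w^\lambda$ is the unique solution of (3) at $S=S_\lambda$. At $S=S_0$, only $\ell$ is feasible.

Adding the strong convexity inequalities at $\lambda$ and $\lambda'$ gives
$$\|w^\lambda-w^{\lambda'}\|_p^2\le(\lambda-\lambda')(\rho_{\lambda'}-\rho_\lambda)\le|\lambda-\lambda'|\,\|w^\lambda-w^{\lambda'}\|_p.$$
Thus $S_\lambda$ and $\rho_\lambda$ are continuous in $\lambda$.

The weights $w=\min(1/p,K)+\phi^\top\Sigma^{-1}P[(1-Kp)_+\phi]$ are balanced, and $P|1-pw|\to0$ as $K\to\infty$. Since $\rho_\lambda\le P|1-pw|+\|w\|_p^2/(2\lambda)$, it follows that $\rho_\lambda\to0$ as $\lambda\to\infty$. Fatou's lemma then gives $\liminf_{\lambda\to\infty} S_\lambda^2\ge\kappa-1$. Every $S\in(S_0,\sqrt{\kappa-1})$ therefore equals $S_\lambda$ for some $\lambda>0$.

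### B.2 Lower bounds

Use (7) with $\theta=1$, $f_0=0$, and $w=w^\lambda$, which lies in $L_2(P)$ by (8). Balance of the intercept gives $\|\mu^\circ\|=S_\lambda$. By (8), $\bar\mu=(f-1)+\lambda z$, so $\bar P\in\mathcal R(\lambda)$. Balance also gives $P[(1-pw^\lambda)(f-1)]=0$. Hence (4) becomes $\Delta=S_\lambda^2+\lambda\rho_\lambda$, and (6) yields
$$S_\lambda^2+\lambda\rho_\lambda\le a(T)S_\lambda+\operatorname{Bias}(T;\{\bar P\}). \tag{9}$$

For $\lambda=0$, we have $\bar P\in\mathcal P(0)$. The last term vanishes if $a(T)<\infty$, so $a(T)\ge S_0$.

For $\lambda>0$, the last term is at most $\lambda b(T)$. Thus $a(T)\le S_\lambda$ implies $b(T)\ge\rho_\lambda$. This is the lower bound in (b) for $S_0<S<\sqrt{\kappa-1}$. Letting $\lambda\downarrow0$ covers $S=S_0$. For $S\ge\sqrt{\kappa-1}$, the weight $1/p$ is feasible and $\rho(S)=0$.

If $T$ is doubly robust, the last term in (9) is zero for every $\lambda$. Then $a(T)\ge\sup_\lambda S_\lambda\ge\sqrt{\kappa-1}$.

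### B.3 Upper bounds

**Feasibility.** Along any sequence with $\pi\in\Pi$, the matrix $\widehat\Sigma=\widehat P[A\phi\phi^\top]$ equals $P[\pi\phi\phi^\top]+o_p(1)$. Also $\max_i|\phi(X_i)|=o_p(n^{1/4})$. The plug-in's weights $W=A\phi^\top\widehat\Sigma^{-1}\widehat P[\phi]$ are exactly balanced, are uniformly $o_p(n^{1/4})$, and satisfy $\widehat P[(W-1)^2]\le S_0^2+o_p(1)$. For every $S>S_0$, they are feasible in (1) with probability tending to one.

**Amplification.** Let $W$ be any feasible weights that depend only on the $(X_i,A_i)$. Write $\mu=f+\delta$ with $f\in\mathcal F$. Balance gives
$$\widehat P[WY]-\psi=(\widehat P-P)[\mu]+\widehat P[W(Y-\mu)]+\widehat P[(W-1)\delta]. \tag{10}$$
The first term is $O_p(n^{-1/2})$. The second is conditionally centered with variance $O((1+S^2)/n)$.

Suppose $\|\delta\|\le s$, and let $\delta'=\delta1\{|\delta|\le n^{3/8}\}$. Chebyshev's inequality gives $\widehat P[\delta'^2]\le s^2+o_p(1)$, and $P|\delta-\delta'|\le s^2n^{-3/8}$. Therefore
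$$\big|\widehat P[(W-1)\delta]\big|\le S\,\widehat P[\delta'^2]^{1/2}+(n^{1/4}+1)\widehat P|\delta-\delta'|\le Ss+o_p(1).$$
So estimator (1) has $a\le S$. The plug-in has $a\le S$ for every $S>S_0$, and hence $a=S_0$.

**Residual bias.** Suppose $\pi=p$ and $|\delta|\le M$. The variables $(A/p-1)\delta$ are centered and dominated by the integrable variable $M(A/p+1)$. Their average is therefore $o_p(1)$ along any such sequence, and the last term of (10) is at most
$$M\,\widehat P|W-A/p|+o_p(1)$$
in absolute value. For the plug-in, $\widehat P|W-A/p|\to P|1-p\ell|$ in probability.

For estimator (1), fix $\eta\in(0,1)$ and choose $\lambda$ with $S_\lambda\le S$ and $\rho_\lambda\le\rho(S)+\eta$. If $S^2<\kappa-1$, take $S_\lambda=S$. Otherwise take $\lambda$ large, noting that $\Phi_\lambda(w^\lambda)\le\Phi_\lambda(1/p)$ gives $S_\lambda^2\le\kappa-1$.

The function $w=(1-\eta)w^\lambda+\eta\ell$ is balanced, satisfies $\|w\|_p^2<1+S^2$, and is uniformly within $\lambda$ of an element of $\mathcal F$. Put
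$$W=A\big(w+\phi^\top\widehat\Sigma^{-1}\widehat P[(1-Aw)\phi]\big).$$
The coefficient of $\phi$ here is $o_p(1)$. These weights are feasible with probability tending to one, and their objective converges to $P|1-pw|\le\rho(S)+\eta+\eta\rho(S_0)$. Since $\eta$ is arbitrary, estimator (1) has $b\le\rho(S)$. Taking $S=\sqrt{\kappa-1}$, or the plug-in if this equals $S_0$, gives attainment in (c). $\square$

## C Proof of Theorem 2

### C.1 Lower bounds

**Part (a).** Since $X$ has no atoms, there is a set $E$ with $P(E)=m(\varepsilon)^2$ and $P[p^21_E]\le\varepsilon^2$. Let $\pi=p$ off $E$ and $\pi=p/n^2$ on $E$. The regressions $\mu_0\pm s1_E/m(\varepsilon)$ both give distributions in $\mathcal P(s)$, and their estimands differ by $2s\,m(\varepsilon)$. The two samples can be coupled to agree unless a unit in $E$ is treated, which has probability at most $1/n$. Every estimator therefore has bias at least $s\,m(\varepsilon)$.

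**A least favorable subgroup.** Let $\tau^*>0$ be the largest $\tau\le1$ with $P[p(\tau-p)_+]\le\varepsilon^2$. Fix $\tau\in(0,\tau^*]$. We choose a constant $\theta_0\in[\tau,1]$ and a function $v\in\mathcal V$ as follows.

- If $\varepsilon^2\le P[p(1-p)1\{p<\tau\}]$, choose $\theta_0$ so that $v=p(\theta_0-p)1\{p<\tau\}$ has $P[v]=\varepsilon^2$. This is possible because $\tau\le\tau^*$.
- Otherwise, put $\theta_0=1$. Fill $v$ up to $p(1-p)$ in increasing order of $p$ until the budget is spent or the population is exhausted.

In both cases, $v$ maximizes $P[vw_\tau^2]$ over $\mathcal V$, because it spends the budget where $w_\tau$ is largest. Put $\theta=p+v/p$ and $\lambda=\theta_0/\tau-1\ge0$. On $\{p<\tau\}$, we have $\theta w_\tau-1=\lambda$. Elsewhere, $\theta w_\tau-1$ is zero in the first case and lies in $[0,1/\tau-1]=[0,\lambda]$ in the second. When $\tau=\tau^*$, we have $\theta_0=\tau$ and $\lambda=0$.

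Use (7) with this $\theta$, $f_0=\mu_0$, and $w=w_\tau$. Then $\operatorname{Var}(\pi^\circ\mid X)=v$, so
$$\|\pi^\circ-p\|\le\varepsilon,\qquad\|\mu^\circ-\mu_0\|=S_\varepsilon(\tau),\qquad\bar P\in\mathcal R(\lambda).$$
Since $1-pw_\tau=(1-p/\tau)_+$, identity (4) gives
$$\Delta=S_\varepsilon(\tau)^2+\lambda r(\tau). \tag{11}$$

**Part (b).** Suppose $a(T)\le S$ and, without loss of generality, $b(T)<\infty$. By (6) and (11),
$$S_\varepsilon(\tau)^2+\lambda r(\tau)\le S\,S_\varepsilon(\tau)+\lambda b(T).$$
At $\tau=\tau^*$, this gives $S_\varepsilon(\tau^*)\le S$, so $\tau_S\le\tau^*$. For $0<\tau<\tau_S$, we have $S_\varepsilon(\tau)>S$, which forces $\lambda>0$ and $b(T)>r(\tau)$. Continuity of $r$ gives $b(T)\ge r(\tau_S)$.

**Part (c).** Multiply $\mu^\circ-\mu_0$ by $s'/S_\varepsilon(\tau)$, where $s'<s$. A doubly robust estimator is consistent at the resulting $\bar P$. By (6) and (11), its bias on $\mathcal P(s)$ is at least $s'S_\varepsilon(\tau)$. Monotone convergence gives $\liminf_{\tau\downarrow0}S_\varepsilon(\tau)\ge D(\varepsilon)$. Together with (a), this proves the lower bound.

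Always $D(\varepsilon)^2\le\kappa-1$. If $\kappa=\infty$, then $v=p(1-p)1\{p<t\}$ lies in $\mathcal V$ for small $t$ and gives $D(\varepsilon)=\infty$.

### C.2 Upper bounds

**The observable bound.** Write $w=w_\tau$ and $\tilde w=\min(w,t)$. Conditioning on $X$ shows that
$$\Gamma(\tau,t)=\|\pi w-1\|^2+P[(w^2-\tilde w^2)\pi(1-\pi)]+\big(t^2\varepsilon^2-P[\tilde w^2(\pi-p)^2]\big).$$
For $\pi\in\Pi$, the last two terms are nonnegative, so
$$\|\pi w_\tau-1\|^2\le\Gamma(\tau,t). \tag{12}$$

When $\pi=p$,
$$\Gamma(\tau,t)=P[(1-pw)^2]+P[p(1-p)(w^2-t^2)_+]+t^2\varepsilon^2.$$
This is at least $S_\varepsilon(\tau)^2$ for every $t$. Equality holds when $t$ is the value of $w$ at which the budget defining $S_\varepsilon(\tau)$ runs out, or $t=0$ if it never does.

**Feasibility.** For $t=1/\tau$, the integrand in $\Gamma$ equals $(1-pw)(1+pw-2Aw)\le1-p^2w^2$. Hence, for every $\pi$,
$$\Gamma(\tau,1/\tau)\le P[(1-p^2/\tau^2)_+]+\varepsilon^2/\tau^2. \tag{13}$$
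If $\varepsilon^2<P[p^2]$, the optimal $y$ in the definition of $m(\varepsilon)$ equals one below some level $\tau_m>0$, equals zero above it, and has $P[p^2y]=\varepsilon^2$. At $\tau=\tau_m$, the right side of (13) is $P[y]=m(\varepsilon)^2$. Otherwise $m(\varepsilon)=1$ and $\Gamma(1,0)=P(A=0)\le1$. In either case, one fixed pair $(\tau,t)$ has $\Gamma\le m(\varepsilon)^2\le S^2$ for all $\pi$. In particular, $\tau_S$ is well defined.

**Sampling error.** For each value of $A$, the integrand in $\Gamma$ is a difference of monotone functions of $p$, each bounded by $\tau^{-2}\le n^{1/4}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\widehat\Gamma-\Gamma|=O_p(n^{-1/4})$.

Next, $w_\tau=1+\int_\tau^1u^{-2}1\{p\le u\}\,du$, and $A(Y-\mu_0)$ has bounded second moment. Taking absolute values inside the integral gives
$$\mathbb E\sup_{\tau\ge n^{-1/8}}\big|(\widehat P-P)[Aw_\tau(Y-\mu_0)]\big|=O(n^{-3/8}).$$
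The error of (2) therefore equals $P[(\pi w_\tau-1)(\mu-\mu_0)]$ evaluated at $\tau=\widehat\tau$, plus $o_p(1)$.

**Conclusion.** With probability tending to one, the constraint is feasible and $\min_t\Gamma(\widehat\tau,t)\le S^2+2n^{-1/8}$. By (12) and Cauchy–Schwarz, $a\le S$. The choice $S=m(\varepsilon)$ completes part (a).

If $\pi=p$, each fixed $\tau>0$ with $S_\varepsilon(\tau)\le S$ is feasible with probability tending to one. Then $\widehat\tau\le\tau$, and the error on $\mathcal R(M)$ is at most $Mr(\tau)+o_p(1)$. Thus $b\le r(\tau_S)$, which completes part (b).

Finally, the gap in (11) can also be written as $\Delta=\mathbb E[(\pi^\circ/p-1)(\pi^\circ w_\tau-1)]$. Cauchy–Schwarz gives
$$S_\varepsilon(\tau)^2\le\Delta\le P[v/p^2]^{1/2}S_\varepsilon(\tau)\le D(\varepsilon)S_\varepsilon(\tau)\qquad(0<\tau\le\tau^*).$$
Hence $\tau_S=0$ and $b=0$ when $S=\max\{m(\varepsilon),D(\varepsilon)\}$. This completes part (c). $\square$

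For the orders in Table 1, use $m(\varepsilon)^2\le P(p\le t)+\varepsilon^2/t^2$ with $t\asymp\varepsilon^{2/(\alpha+2)}$, and $D(\varepsilon)^2\le P[1\{p\le t\}/p]+\varepsilon^2/t^2$ with $t\asymp\varepsilon^{2/(\alpha+1)}$. The choices $y=1\{p\le t\}$ and $v=p(1-p)1\{p\le t\}$ give matching lower bounds. When $\alpha\le1$, we have $\kappa=\infty$.

## D Proof of Theorem 3

We drop the subscript $n$ and write $\delta=\mu-\mu_0$.

### D.1 Lower bounds

Take $\xi=0$ and $E=\{p\le t\}$ with $t\le1/2$. Off $E$, set $\pi^\pm=p$ and $\mu^\pm=\mu_0$.

**Part (a).** Choose $t\asymp\varepsilon^{2/(\alpha+2)}$ with $t^2P(E)\le\varepsilon^2$. On $E$, let
$$q=\tfrac12,\qquad\pi^\pm=p\left(1\pm\tfrac12\right),\qquad\mu^\pm=\mu_0\pm\frac{s}{2\sqrt{P(E)}}.$$
The outcome perturbation is at most one for small $\varepsilon$, because $s\le\varepsilon$. The conditions of Lemma A.2 hold, $\bar P\in\mathcal C(s,\varepsilon)$, and $\Delta=s\sqrt{P(E)}/4\asymp s\varepsilon^{\alpha/(\alpha+2)}$. By (5) with $c_1=c_2=\Delta/3$, uniform root-$n$ consistency requires $\Delta=O(n^{-1/2})$.

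**Parts (b) and (c).** Choose $t\asymp\varepsilon^{2/(\alpha+1)}$ with $tP(E)\le\varepsilon^2$. On $E$, let
$$q=\frac p2,\qquad\pi^+=1,\qquad\pi^-=\frac p{2-p},\qquad\mu^+=\mu_0+\frac s\varepsilon,\qquad\mu^-=\mu_0.$$
Then $\mathbb E[\pi^\circ\mid X]=p$ and $\pi^\circ\ge p/2$. Moreover, $\|\pi^\circ-p\|^2\le P[q1_E]\le\varepsilon^2/2$ and $\|\mu^\circ-\mu_0\|^2\le s^2/2$. On $E$, we have $\bar\mu=\mu_0+s/(2\varepsilon)$. Hence $\bar P\in\mathcal C(1,0)$ and
$$\Delta=\frac{s}{2\varepsilon}P[(1-p)1_E]\asymp s\varepsilon^{(\alpha-1)/(\alpha+1)}.$$
Inequality (5) gives necessity in (b). Taking $\varepsilon=s$ fixed gives (c), since a doubly robust estimator is consistent at $\bar P$.

### D.2 Upper bounds

Here $\alpha>1$, so $\kappa<\infty$.

**Part (a).** Use AIPW with weights $w_\tau$ and $\tau=\varepsilon^{2/(\alpha+2)}$. By (12) and (13), its bias is $O(s\varepsilon^{\alpha/(\alpha+2)})$. Its variance is $O(1/n)$, because
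$$P[\pi w_\tau^2]\le\kappa+\varepsilon P[w_\tau^4]^{1/2}\le\kappa+\varepsilon\sqrt{\kappa/\tau^3}=\kappa+\sqrt\kappa\,\tau^{(\alpha-1)/2}.$$

**Part (b).** For $k\ge1$, let $t_k=2^{-k}$ and $B_k=\{t_k<p\le2t_k\}$. Define
$$N_k=P(B_k),\qquad H_k=P[1_{B_k}A/p],\qquad R_k=P[1_{B_k}A(Y-\mu_0)/p],$$
and denote their sample versions by hats. We scale down the weights in each stratum so that they sum to at most its size:
$$T_n=\widehat P[\mu_0]+\sum_k\frac{\widehat N_k\widehat R_k}{\max(\widehat H_k,\widehat N_k)}.$$
Empty strata contribute zero.

Let $c_k=N_k/\max(H_k,N_k)$. Since $|\widehat R_k|\le\widehat H_k$, the $k$th summand is 1-Lipschitz in $\widehat N_k$. Replacing $\widehat N_k$ by $N_k$ first shows that the summand differs from $c_kR_k$ by at most
$$|\widehat N_k-N_k|+c_k\big(|\widehat R_k-R_k|+|\widehat H_k-H_k|\big).$$
Both $\widehat R_k$ and $\widehat H_k$ have variance at most $H_k/(nt_k)$, and $c_k^2H_k\le N_k$. The display therefore has expectation at most $3\sqrt{N_k/(nt_k)}$. These bounds sum to $O(n^{-1/2})$, because $N_k\lesssim t_k^\alpha$.

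Let $c(x)=c_k$ on $B_k$. The remaining bias is $P[(c\pi/p-1)\delta]$, which vanishes when $\pi=p$. In general,
$$P\big[1_{B_k}(c\pi/p-1)^2\big]\le\min\left\{\frac{P[1_{B_k}(\pi-p)^2]}{t_k^2},\ \frac{N_k}{t_k}+N_k\right\}.$$
The first bound is immediate if $c_k=1$. If $c_k<1$, then $c\pi/p$ has mean one on $B_k$, so the left side equals $c_k^2N_k\operatorname{Var}(\pi/p\mid B_k)\le P[1_{B_k}(\pi/p-1)^2]$. The second bound follows from $c\pi/p\le1/t_k$ and $c_kH_k\le N_k$.

Use the first bound when $t_k\ge t=\varepsilon^{2/(\alpha+1)}$ and the second otherwise. This gives
$$\|c\pi/p-1\|^2\lesssim\varepsilon^2/t^2+t^{\alpha-1}\lesssim\varepsilon^{2(\alpha-1)/(\alpha+1)}.$$
Cauchy–Schwarz completes the proof. The bound $2M$ quoted in Section 5 follows from $P[c\pi/p]\le1$. $\square$

## E Proof of Proposition 4

The estimators above use only $(X_0,A,Y)$, and their analysis is unchanged. The set $E$ in the proof of Theorem 2(a) can be defined from $X_0$ and one coordinate of $X_n$. In all other lower bounds, the latent model depends only on $X_0$, so it suffices to replace Lemma A.1.

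Let $Z\sim N(0,1)$ and let $F$ be the distribution function of $|Z|$. For an integer $K$, let $u(z)$ be the fractional part of $KF(|z|)$. Then $u$ is even and $u(Z)$ is uniform. Draw $\beta$ uniformly from the unit sphere and put
$$G=\{u(\beta^\top X_n)\le q(X_0)\}.$$
Property (i) of Lemma A.1 holds exactly for functions of $X_0$. We show that, for a fixed $K$, property (ii) holds with $\eta=1/4$ for all large $n$ and all $q$. Inequality (5) then holds with $3/4$ on its right side, which suffices wherever it was used.

Let $L_\beta$ be the likelihood ratio of one observation $(X,1_G)$ with respect to $(X,1\{U\le q\})$. For two directions with $\nu=\beta^\top\beta'$, direct calculation gives
$$\mathbb E[L_\beta L_{\beta'}]=1+P\left[\frac{\operatorname{Cov}\big(1\{u(Z)\le q\},1\{u(Z')\le q\}\mid X_0\big)}{q(1-q)}\right]=1+\sum_{j\ge1}a_j\nu^{2j}.$$
Here $Z$ and $Z'$ are standard normals with correlation $\nu$, and the integrand is zero when $q\in\{0,1\}$. The last expression is the Hermite expansion, in which odd terms vanish because $u$ is even. Its coefficients satisfy
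$$a_j\ge0,\qquad\sum_ja_j\le1,\qquad a_j\le\big\|\mathbb E[h_{2j}(Z)\mid u(Z)]\big\|^2,$$
where $h_{2j}$ is the normalized Hermite polynomial. The conditional expectation is a shifted $K$-point Riemann sum of a mean-zero function in $L_2[0,1]$. It tends to zero in $L_2$ as $K\to\infty$, by approximation with continuous functions.

Let $l_j=\sum_{i\le j}1/i$. Since $l_j\to\infty$, for any $\zeta>0$ we can choose $K$ so that $\sum_ja_j/l_j\le\zeta$ for every $q$. Because $-\log(1-\nu^2)\ge l_j\nu^{2j}$ for each $j$,
$$\mathbb E[L_\beta L_{\beta'}]\le1-\zeta\log(1-\nu^2)\le(1-\nu^2)^{-\zeta}.$$

For independent uniform directions, $\nu^2\sim\operatorname{Beta}\big(\tfrac12,\tfrac{d_n-1}2\big)$. Choose $c>0$ with $d_n\ge cn$ for large $n$, and take $\zeta<c/2$. The chi-squared divergence between the two $n$-sample laws satisfies
$$1+\chi^2\le\mathbb E\big[(1-\nu^2)^{-n\zeta}\big]=\frac{B\big(\frac12,\frac{d_n-1}2-n\zeta\big)}{B\big(\frac12,\frac{d_n-1}2\big)}\le(1-2\zeta/c)^{-1/2}+o(1),$$
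where $B$ is the beta function. For small $\zeta$ and large $n$, we have $\chi^2\le1/4$. The total variation distance is then at most $\tfrac12\sqrt{\chi^2}\le1/4$. $\square$
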